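\documentclass[12pt,a4paper,reqno]{amsart}
\usepackage{amsmath,amssymb}
\allowdisplaybreaks
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{rem}[theorem]{Remark}

\renewcommand{\epsilon}{\varepsilon}
\renewcommand{\phi}{\varphi}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Bin}{\operatorname{Bin}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}

\title[Reading the messages off a sparse associative memory]{On reading the stored messages off a higher-order sparse associative memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The Gripon--Berrou memory of order $n$ stores messages of length $l$ over $c$ letters by recording, for any $n$ positions, which combinations of letters occur there. L\"owe and Vermet showed for $c\sim\log l$ that a given message is stable when up to about $c^n$ messages are stored.

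We ask whether the weights alone, without any cue, reveal what has been stored. For fixed as well as growing order, the answer changes sharply at $(n-1)c^n\log l$ messages. Below this load a polynomial-time algorithm lists all stored messages without error. Above it no estimator finds a word that is closer to any stored message than a blind guess.

We also determine the thresholds for bounded $c$ and $n$. In that case exact reconstruction is still possible at loads where not a single stored message is a fixed point of the network.
\end{abstract}

\maketitle

\section{Introduction}

An associative memory in the tradition of Willshaw \cite{WBL69} and Hopfield \cite{Hop82} is judged by its response to a cue: started at or near a stored pattern, it should return that pattern. For sparse patterns one may clip the Hebbian weights to a single bit. This is done in the Willshaw model and in the block-structured model of Gripon and Berrou \cite{GB11}; see \cite{GHLV16} for a rigorous comparison. Motivated by the large capacities of dense memories \cite{KH16,DHLUV17}, L\"owe and Vermet \cite{LV26} recently equipped these models with interactions of order $n$. Their Gripon--Berrou (GB) model has $l$ blocks of only $c\sim\log l$ neurons. They prove that a given message is stable if $M=\alpha c^n$ messages are stored with $\alpha<1$, both for fixed $n\geq3$ and for $n=\kappa c$.

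With many small blocks, the network has far more synapses than there are bits in the messages. One may therefore wonder whether a cue is needed at all. The obstacle is the clipping, since a synapse does not record which messages use it, or how many.

Reconstruction from the weights has been studied for pair interactions. Goldt, Krzakala, Zdeborov\'a and Brunel \cite{GKZB23} treat rectified Hopfield networks with a bounded number of patterns. A clipped network of order two is a random intersection graph. Its cliques are identifiable under the conditions of \cite{NRS12}, and efficient algorithms are due to Chen, Song, Tao and Zhang \cite{CSTZ22} and to G\"obel, Ruff and Schiller \cite{GRS25}. The analysis in these three papers concerns the regime where a positive fraction of the weights vanish, which corresponds to $M=O(c^2)$. For general $n$, the GB weights are the $n$-way projections of a set of strings in the sense of Tate and Grochow \cite{TG25}. These authors take the set as given and study the complexity of deciding whether further strings are consistent with its projections. They leave aside the problem in which only the projections are known.

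In this paper we solve that problem for random messages, for all $c$ and $n$ that grow more slowly than any power of $l$. In both regimes of \cite{LV26} the weights determine the messages up to the sharp threshold
\[
M\sim(n-1)\,c^n\log l ,
\]
which exceeds the scale $c^n$ by a factor of order $\log l$ for fixed $n$, and $\log^2l$ for $n=\kappa c$. The threshold is attained in time polynomial in the number of synapses. This may be unexpected: for fixed $n$ and loads close to the threshold, only about $l^{1+\epsilon}$ of the $l^{n+o(1)}$ weights are still zero. For bounded $c$ and $n$ we find the thresholds for exact and for partial reconstruction, which differ as soon as $c\geq3$. Both lie strictly beyond a load at which the dynamics of the network has already failed.

The main step undoes the clipping. We recover the unclipped Hebbian pair weights exactly, by counting weighted paths of missing synapses. Long paths are a familiar tool in community detection and sparse matrix estimation \cite{AS15,BCLS17}, and nearly linear sample sizes for tensors with informative pair marginals were obtained in \cite{YX22}. Here the underlying kernel has rank $2^M$, and its values range over powers of $l$. What makes it tractable is that it is a product of two-state Markov kernels. The plan of passing from zeros to integer counts, and then decomposing a tensor of counts, is taken from \cite{CSTZ22}.

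Our results are asymptotic, they locate the thresholds up to a factor $1+o(1)$, and the algorithm is not a neural dynamics. Section~2 recalls the model, Section~3 contains the statements, and Section~4 proves them.

\section{The model}

\subsection{GB models}
There are $N=lc$ neurons $(a,k)$, where $a\in\{1,\dots,l\}$ is a block and $k\in\{1,\dots,c\}$ a letter. The messages $\xi^1,\dots,\xi^M$ are given by $\xi^\mu_{(a,k)}=\mathbf 1\{K^\mu_a=k\}$, with independent uniform letters $K_a^\mu$. We call $(K_a^\mu)_{\mu\leq M}$ the \emph{column} of block $a$. A set of neurons is \emph{transversal} if it meets every block at most once. A \emph{synapse} is a transversal set $U$ of size $n$, and its weight is
\[
W_U:=\mathbf 1\Bigl\{\sum_{\mu=1}^M\prod_{v\in U}\xi_v^\mu\geq1\Bigr\}.
\]
The dynamics of \cite{LV26}, with threshold $h$, is
\begin{equation}\label{eq:dyn}
T_v(\sigma):=\mathbf 1\{S_v(\sigma)>h\},\qquad
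S_v(\sigma):=\sum_{U\ni v}W_U\prod_{u\in U\setminus\{v\}}\sigma_u .
\end{equation}

We let $l\to\infty$ and assume throughout that $c,n\geq2$, that
\[
c,\ n,\ \log M\ \leq\ l^{o(1)},
\]
and that $n$ is either fixed or tends to infinity. We abbreviate
\[
r:=n-1,\qquad p:=1/c,\qquad q:=c^{-r},\qquad g:=-\log(1-q).
\]
An event holds \emph{with high probability} (w.h.p.) if its probability tends to one. \emph{Polynomial time} means time $N^{O(n)}$, which is polynomial in the number $\binom ln c^n$ of synapses.

\subsection{Hebbian counts and missing synapses}
For a neuron $v$ and a set $U$ of neurons put
\[
A_v:=\{\mu:\xi_v^\mu=1\},\qquad A_U:=\bigcap_{v\in U}A_v,\qquad J(U):=|A_U|,
\]
with $J(\emptyset)=M$. The numbers $J(U)$ are the unclipped Hebbian weights of all orders. They vanish unless $U$ is transversal. Each $A_v$ has the law $\nu$ of a random subset of $\{1,\dots,M\}$ that contains every element independently with probability $p$.

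A synapse $U$ is \emph{missing} if $W_U=0$, that is, if $A_U=\emptyset$. A neuron is \emph{saturated} if it lies in no missing synapse. Given the column of its block, a synapse through $v$ is missing with probability $(1-q)^{|A_v|}$. Hence
\begin{equation}\label{eq:unsat}
\P(v\text{ is not saturated}\mid\text{the column of its block})\leq N^re^{-g|A_v|}.
\end{equation}

\section{Reconstruction capacities}

An \emph{estimator} is any function of $W$ and of the parameters $l,c,n,M$. It \emph{reconstructs exactly} if it returns $\xi^1,\dots,\xi^M$ up to their order. By \eqref{eq:unsat}, a typical neuron becomes saturated once the load passes
\[
M_*:=\frac{rc\log l}{g}.
\]
Our first result says that almost everything can be recovered below this load, and nothing above it.

\begin{theorem}\label{thm:partial}
Fix $\epsilon\in(0,1)$.
\begin{enumerate}
\item[(a)] There are $\delta>0$ and a deterministic polynomial-time algorithm with input $W$ such that the following holds. If $M\leq(1-\epsilon)M_*$, then w.h.p.\ it returns a set $G$ of at least $l-l^{1-\delta}$ blocks and, up to order, the restrictions of $\xi^1,\dots,\xi^M$ to $G$.
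\item[(b)] If $M\geq(1+\epsilon)M_*$, then every estimator $\hat\xi\in\{0,1\}^N$ with one active neuron per block satisfies
\begin{equation}\label{eq:guess}
\max_{\mu\leq M}\Bigl|\frac cl\langle\hat\xi,\xi^\mu\rangle-1\Bigr|\longrightarrow0\qquad\text{in probability.}
\end{equation}
\end{enumerate}
\end{theorem}

Exact reconstruction is decided by exceptional blocks. Let
\[
D(x\|y):=x\log\frac xy+(1-x)\log\frac{1-x}{1-y},
\]
and for $j=1,2$ define
\[
\rho_j:=\max\bigl\{\rho\in[p,1/j]:\ rD(j\rho\|jp)\leq g\rho\bigr\},\qquad
M_j:=\frac{r\log l}{g\rho_j}=\frac p{\rho_j}M_* .
\]
One should think of $M_j$ as the load at which blocks with $j$ saturated neurons appear. By joint convexity of $D$ we have $rD(\rho_2\|p)\leq\frac r2D(2\rho_2\|2p)<g\rho_2$, so that $\rho_1>\rho_2$. Together with the inequality $D(x\|y)\geq(x-y)^2/(2x)$ for $x\geq y$, this gives
\begin{equation}\label{eq:rho}
M_1<M_2\leq M_*\qquad\text{and}\qquad\Bigl(1-\frac p{\rho_j}\Bigr)^2\leq\frac{2g}{jr}.
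\end{equation}
Moreover, $M_2=M_*$ if and only if $c=2$.

\begin{theorem}\label{thm:exact}
Fix $\epsilon\in(0,1)$.
\begin{enumerate}
\item[(a)] If $M\leq(1-\epsilon)M_2$, the algorithm of Theorem~\ref{thm:partial} reconstructs exactly w.h.p.
\item[(b)] If $M\geq(1+\epsilon)M_2$, then for every estimator the probability of exact reconstruction tends to zero.
\end{enumerate}
\end{theorem}

If $c^n\to\infty$, then $g\sim c^{-r}$ and \eqref{eq:rho} shows that $M_2\sim M_*\sim rc^n\log l$. We thus obtain the following answer for the models of \cite{LV26}.

\begin{corollary}\label{cor:LV}
Suppose that $c^n\to\infty$, for instance $c\sim\log l$ with $n$ fixed or $n=\kappa c$. Let
\[
M\sim\alpha\,(n-1)\,c^n\log l .
\]
If $\alpha<1$, all messages can w.h.p.\ be reconstructed exactly from $W$ in polynomial time. If $\alpha>1$, then \eqref{eq:guess} holds for every estimator.
\end{corollary}

For bounded parameters the weights retain more than the dynamics can use.

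\begin{corollary}\label{cor:dyn}
Let $c$ and $n$ be fixed and $(1+\epsilon)M_1\leq M\leq(1-\epsilon)M_2$. Then w.h.p.\ all messages can be reconstructed exactly in polynomial time, although none of them is a fixed point of \eqref{eq:dyn} for any value of $h$.
\end{corollary}

\begin{rem}
For $c=n=2$ we get $M_1=\log_2l$ and $M_2=2\log_2l$. So random binary strings of length $l$ are determined by their pairwise projections until there are $(2+o(1))\log_2l$ of them. Some rounded values are
\[
\begin{array}{c|cccc}
(c,n)&(2,2)&(3,2)&(2,3)&(3,3)\\\hline
M_1/\log l&1.4&3.5&9.6&38.3\\
M_2/\log l&2.9&5.3&13.9&44.5\\
M_*/\log l&2.9&7.4&13.9&50.9
\end{array}
\]
\end{rem}

Finally, we allow most of the information in the weights to be destroyed. Let $\widetilde W$ arise from $W$ by leaving each missing synapse at $0$ with probability $l^{-\tau}$, independently, and setting all other weights to $1$.

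\begin{theorem}\label{thm:noise}
Let $n$ be fixed, $c\to\infty$ and $0\leq\tau<n-1$. Let
\[
M\sim\alpha\,(n-1-\tau)\,c^n\log l .
\]
If $\alpha<1$, and also for all smaller loads, the messages can w.h.p.\ be reconstructed exactly from $\widetilde W$ in polynomial time. If $\alpha>1$, then \eqref{eq:guess} holds for every estimator based on $\widetilde W$.
\end{theorem}

At the loads $M=O(c^n)$ of \cite{LV26} every $\tau<n-1$ is admissible. Whatever the fixed order $n$, it is then enough to inspect about $l^{1+\epsilon}$ randomly chosen synapses in order to list the whole content of the memory.

\section{Proofs}

We first build the algorithm, in four lemmas. For this purpose we replace $\epsilon$ by $3\epsilon$, so that $\epsilon<1/3$ and
\begin{equation}\label{eq:load}
M\leq(1-3\epsilon)M_*\leq(1-3\epsilon)\,rc^n\log l .
\end{equation}
Put $\Lambda:=l^{1-\epsilon}$ and $\eta:=\epsilon^2/16$. All inequalities are meant for large $l$. We say that a family of numbers \emph{can be computed} if a polynomial-time algorithm with input $W$ w.h.p.\ returns all of them correctly. We shall use the Chernoff bound in the form
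\begin{equation}\label{eq:chernoff}
\P(X\geq m)\leq e^{-\epsilon^2m/2}\qquad\text{if $X$ is binomial and }\E X\leq(1-\epsilon)m .
\end{equation}

The first two lemmas share a sampling scheme. Fix a \emph{target} of at most $n$ neurons and condition on the columns of their blocks. Given $d\leq l^{o(1)}$, let
\[
R:=\lceil n\log^2l\rceil,\qquad L:=\lfloor(l-n)/(Rd)\rfloor=l^{1-o(1)}.
\]
From the other blocks form $R$ disjoint batches, each consisting of $d$ groups of $L$ blocks. For a function $H$ of $d$ independent columns, let $\overline H$ be its average over the $L^d$ ways to pick one block from each group of a batch. For $I\subset\{1,\dots,d\}$ let $H_I$ be the conditional expectation of $H$ given the arguments in $I$. Two terms of $\overline H$ whose picks coincide exactly on $I$ have covariance $\Var H_I$. As in Hoeffding's theory of $U$-statistics \cite{Hoe48}, it follows that
\begin{equation}\label{eq:var}
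\Var\overline H\leq\sum_{I\neq\emptyset}L^{-|I|}\Var H_I .
\end{equation}
If one batch yields the correct value with probability at least $3/4$, the majority over all batches is wrong with probability at most $e^{-R/8}=o(N^{-n})$. It therefore suffices to treat one target and one batch, with success probability $3/4$.

\begin{lemma}\label{lem:count}
For $1\leq d\leq r$ let $g_d:=-\log(1-c^{-d})$ and $m_d:=\lfloor d\log\Lambda/g_d\rfloor$. The numbers $\min\{J(U),m_d+1\}$, for all such $d$ and all transversal $U$ of size $n-d$, can be computed.
\end{lemma}

\begin{proof}
Take $U$ as the target, and write $w=J(U)$ and $q_d=c^{-d}$. Given $d$ further blocks, let $H$ be the fraction of missing synapses among the $c^d$ synapses formed by $U$ and one neuron from each of them. Then $\E H=e^{-g_dw}$.

Let $|I|=i$. The columns in $I$ distribute the elements of $A_U$ independently and uniformly over $c^i$ cells, and $H_I$ is the average over the cells of $(1-q_dc^i)^{\text{size of the cell}}$. The product of two such terms has expectation $(1-2q_d+q_d^2c^i)^w$ if the cells are equal, and $(1-2q_d)^w$ otherwise. With
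\[
x:=\frac{q_d^2}{(1-q_d)^2}\leq\min\{1,4q_d^2\},\qquad
\phi(i):=\frac{1-2q_d+q_d^2c^i}{(1-q_d)^2}=1+x(c^i-1),
\]
we obtain
\[
\frac{\E H_I^2}{(\E H)^2}=c^{-i}\phi(i)^w+(1-c^{-i})(1-x)^w=\E(1+x\zeta)^w ,
\]
where $\zeta=c^i-1$ with probability $c^{-i}$ and $\zeta=-1$ otherwise. Since $\E\zeta=0$ and $\E\zeta^2\leq c^i$, Taylor's formula gives
\[
\Var H_I\leq\tfrac12w^2x^2c^i\phi(i)^w\,(\E H)^2 .
\]
As $1-2q_d\geq0$, the function $\phi$ is log-convex, with $\phi(0)=1$ and $\phi(d)=e^{g_d}$. Hence
\begin{equation}\label{eq:phi}
\phi(i)\leq e^{g_di/d}\qquad(0\leq i\leq d).
\end{equation}

Suppose that $w\leq m_d+1$. Then $\phi(i)^w\leq(2\Lambda)^i$ and $wq_d\leq d\log l+1$, and \eqref{eq:var} yields
\[
\frac{\Var\overline H}{(\E H)^2}\leq8q_d^2(d\log l+1)^2\Bigl[\Bigl(1+\frac{2c\Lambda}L\Bigr)^d-1\Bigr]\leq q_d^2\,l^{-\epsilon+o(1)}.
\]
So $|\overline H/\E H-1|\leq q_d/4$ with probability $1-o(1)$, and in that case $w$ is the integer nearest to $-g_d^{-1}\log\overline H$. If $w>m_d+1$, replacing $A_U$ by a subset of size $m_d+1$ can only increase $\overline H$. The rounded value, which may be $+\infty$, is then at least $m_d+1$ with probability $1-o(1)$.
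\end{proof}

For growing $n$ this lemma will provide all the counts we need. For fixed $n$ and loads near $M_*$ it is informative only for single neurons, and we have to work more.

Let $n$ be fixed, so that $M\leq l^{o(1)}$, and put $m:=m_r$. Call a set $A\subset\{1,\dots,M\}$ \emph{light} if $|A|\leq m$ and \emph{heavy} otherwise, and call a neuron $v$ light or heavy according to $A_v$. By \eqref{eq:load} we have $pM\leq(1-\epsilon)m$. Also $m\geq\frac12\log l$, because $g\leq\log2$. Thus \eqref{eq:chernoff} gives
\begin{equation}\label{eq:heavy}
\nu(\text{heavy sets})\leq l^{-4\eta}.
\end{equation}
By Markov's inequality, w.h.p.\ at most $l^{1-2\eta}$ blocks contain a heavy neuron. Lemma~\ref{lem:count} tells us which neurons are light and gives $|A_v|$ for them. Summing over a block without heavy neurons, we also obtain $M$.

\begin{lemma}\label{lem:paths}
Let $n$ be fixed. The numbers $|A_u\cap A_v|$, for all light neurons $u,v$ in different blocks, can be computed.
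\end{lemma}

\begin{proof}
\emph{Step 1: A Markov chain.} Consider independent sets $Y_0,Y_1,\dots$ and $Y_{i,1},\dots,Y_{i,r-1}$, $i\geq1$, of law $\nu$, and put
\[
\chi_i:=\mathbf 1\{Y_{i-1}\cap Y_{i,1}\cap\dots\cap Y_{i,r-1}\cap Y_i=\emptyset\}.
\]
We refer to the $n$ sets in $\chi_i$ as the $i$-th step. Let $Q(A,\cdot)$ be the law of $Y_1$ given $Y_0=A$ and $\chi_1=1$, that is,
\[
Q(A,B)=\nu(B)\,e^{g|A|}\,\E[\chi_1\mid Y_0=A,\,Y_1=B].
\]
Under $Q$ the $M$ elements evolve independently. An element outside the current set belongs to the next one with probability $p$, and an element inside it with probability $(p-q)/(1-q)\leq p$. The chain is reversible with respect to
\[
\pi(B):=z^{-1}\nu(B)e^{-g|B|},\qquad z:=(1-pq)^M\leq1.
\]
For a single element, the second eigenvalue and the stationary odds of being absent are
\[
\lambda=-\frac{q(1-p)}{1-q}\in[-q,-q/2],\qquad\theta=\frac{c-1}{1-q}\in[1,c].
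\]
Consequently $\Gamma_j(A,B):=Q^j(A,B)/\pi(B)$ has the two expressions
\begin{align}
\Gamma_j(A,B)&=z\,\E\Bigl[\prod_{i=0}^je^{g|Y_i|}\prod_{i=1}^j\chi_i\Bigm|Y_0=A,\,Y_j=B\Bigr]\label{eq:Gpath}\\
&=(1+\theta\lambda^j)^{|A\cap B|}(1-\lambda^j)^{|A\triangle B|}(1+\lambda^j/\theta)^{M-|A\cup B|}.\label{eq:Gprod}
\end{align}

Fix an integer $s\geq n+1$ with $r2^{n+1-s}\leq\eta$, and let $t:=2s\lceil6r/\epsilon\rceil$. Neither depends on $l$. Since $|\lambda|\leq1/c$, we get $cM|\lambda|^s\leq\eta\log l$ from \eqref{eq:load}. As $t$ is even, \eqref{eq:Gprod} shows that for all $A,B$
\begin{equation}\label{eq:mix}
\Gamma_j(A,B)\leq l^\eta\quad(j\geq s),\qquad\Gamma_t(A,B)\geq(1-\lambda^t)^M\geq l^{-\eta}.
\end{equation}
If $|A|$ and $|B|$ are fixed and $|A\cap B|$ increases by one, then $\Gamma_t(A,B)$ is multiplied by at least $1+\lambda^t$. Its possible values are thus separated by at least $l^{-\eta}\lambda^t=l^{-\eta-o(1)}$. Since $M$, $|A_u|$ and $|A_v|$ are known, it suffices to estimate $\Gamma_t(A_u,A_v)$ with error at most $l^{-2\eta}$.

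\smallskip
\emph{Step 2: The statistic and its mean.} Take $\{u,v\}$ as the target and fix $Y_0=A:=A_u$ and $Y_t=B:=A_v$. Let
\[
\omega(Y):=e^{g|Y|}\mathbf 1\{|Y|\leq m\}\leq\Lambda^r,\qquad
H:=z\prod_{i=0}^t\omega(Y_i)\prod_{i=1}^t\chi_i .
\]
This is a function of the remaining $d=tr-1$ sets. In the sampling scheme a block $b$ supplies the set $A_{(b,1)}$. Each $\chi_i$ then equals $1-W_U$ for a synapse $U$, and the values of $\omega$ are known whenever the algorithm of Lemma~\ref{lem:count} succeeds. We may therefore analyse $\overline H$ with the true values of $\omega$. It is a product of $t$ matrices with at most $L$ rows and columns, so it can be evaluated in polynomial time.

The mean $\E H$ differs from \eqref{eq:Gpath} only by the omission of paths through a heavy set. Hence
\[
0\leq\Gamma_t(A,B)-\E H\leq\sum_{i=1}^{t-1}\ \sum_{Y\text{ heavy}}\pi(Y)\Gamma_i(A,Y)\Gamma_{t-i}(B,Y).
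\]
One of $i$ and $t-i$ is at least $s$, and we bound the corresponding factor by $l^\eta$. The remaining sum over $Y$ is the probability that the chain is heavy at some given positive time. At such a time its law is a product measure with marginals at most $p$. By \eqref{eq:heavy},
\begin{equation}\label{eq:bias}
|\E H-\Gamma_t(A,B)|\leq t\,l^{-3\eta}.
\end{equation}

\smallskip
\emph{Step 3: The variance.} Let $F_j:=\prod_{i=1}^j\omega(Y_{i-1})\chi_i$. We claim that for every value of $Y_0$ and every set $I$ of the other variables
\begin{equation}\label{eq:forward}
\E\bigl[\E[F_j\mid I]^2\bigr]\leq\Lambda^{|I|}.
\end{equation}
This is clear for $j=0$. For $j\geq1$ write $F_j=\omega(Y_0)\chi_1F'$, where $F'$ is the analogous product of $j-1$ steps starting from $Y_1$. Split $I$ into the set $I_1$ of its variables in the first step and the rest $I'$. By induction, $\E[F'\mid Y_1=Y,\,I']$ has $L^2$-norm at most $\Lambda^{|I'|/2}$ for every $Y$. So, for fixed values of the variables in $I_1$, Minkowski's inequality bounds the $L^2$-norm of $\E[F_j\mid I]$ in the variables $I'$ by
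\[
\Lambda^{|I'|/2}\,\omega(Y_0)\,\E[\chi_1\mid I_1].
\]
By the computation for equal cells in Lemma~\ref{lem:count}, with $r$ further blocks, the second moment of $\omega(Y_0)\E[\chi_1\mid I_1]$ is $\phi(|I_1|)^{|Y_0|}\mathbf 1\{|Y_0|\leq m\}$. By \eqref{eq:phi} this is at most $\Lambda^{|I_1|}$, which proves \eqref{eq:forward}.

Now let $I$ be a nonempty set of arguments of $H$. Since $H\leq\Lambda^{2r}F_{t-1}$, we always have
\begin{equation}\label{eq:large}
\E H_I^2\leq\Lambda^{4r+|I|}.
\end{equation}
For $|I|<t/s$ we need a better bound. Cut the path into $t/s$ segments of $s$ consecutive steps. In one of them, say from $Y_j$ to $Y_{j+s}$, no variable other than the two ends belongs to $I$. Write
\[
H=F_j\cdot\Bigl(z\prod_{i=j}^{j+s}\omega(Y_i)\prod_{i=j+1}^{j+s}\chi_i\Bigr)\cdot\widetilde F,\qquad
\widetilde F:=\prod_{i=j+s+1}^t\omega(Y_i)\chi_i .
\]
Integrating out the inner variables of the segment turns the middle factor into at most $\Gamma_s(Y_j,Y_{j+s})\leq l^\eta$. The factors $F_j$ and $\widetilde F$ depend on disjoint sets of variables. Moreover, \eqref{eq:forward} applies to $\widetilde F$ if we read the path backwards from $Y_t$. Therefore
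\begin{equation}\label{eq:small}
\E H_I^2\leq l^{2\eta}\Lambda^{|I|}\qquad\text{if }|I|<t/s .
\end{equation}

We have $\Lambda/L\leq l^{-\epsilon/2}$ and $t/s\geq12r/\epsilon$. A term of \eqref{eq:var} is thus at most $l^{4r-6r}\leq l^{-2}$ if $|I|\geq t/s$, and at most $l^{2\eta-\epsilon/2}$ otherwise. Since $d$ is fixed and $6\eta<\epsilon/2$, we get $\Var\overline H=o(l^{-4\eta})$. By \eqref{eq:bias} and Chebyshev's inequality, $|\overline H-\Gamma_t(A,B)|\leq l^{-2\eta}$ with probability $1-o(1)$.
\end{proof}

From pairs we pass to triples by means of cumulants, as in independent component analysis \cite{Com94}.

\begin{lemma}\label{lem:triples}
Let $n$ be fixed, and let $G$ be the set of blocks with at most one heavy neuron. The numbers $J(U)$, for all sets $U$ of at most three neurons in blocks of $G$, can be computed.
\end{lemma}

\begin{proof}
For every block $a$ we have $\sum_kJ(U\cup\{(a,k)\})=J(U)$. Counts involving the only heavy neuron of a block therefore follow by subtraction, and Lemmas~\ref{lem:count} and~\ref{lem:paths} settle the case $|U|\leq2$.

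Let $U=\{u_1,u_2,u_3\}$ and $u_4:=u_3$. For $Y$ of law $\nu$ put $X_i:=|A_{u_i}\cap Y|$. Joint cumulants are multilinear and the elements enter $Y$ independently. Hence
\begin{align*}
\operatorname{cum}(X_1,X_2,X_3)&=p(1-p)(1-2p)\,J(U)&&\text{if }c\geq3,\\
\operatorname{cum}(X_1,X_2,X_3,X_4)&=-\tfrac18\,J(U)&&\text{if }c=2.
\end{align*}
The coefficient of $J(U)$ has modulus at least $1/(8c)$. The left-hand sides are fixed polynomials in the moments $\E\prod_{i\in I}X_i$, which are at most $M^4\leq l^{o(1)}$. So it is enough to know these moments up to a negative power of $l$.

Average $\prod_{i\in I}X_i$ over $Y=A_{(b,1)}$, with $b$ running through the blocks that do not meet $U$. By Hoeffding's inequality the error is at most $M^4l^{-1/4}$, w.h.p.\ for all triples of neurons at once. Discarding the at most $l^{1-2\eta}$ blocks outside $G$ changes the average by $O(M^4l^{-2\eta})$. The resulting average involves only known pair counts.
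\end{proof}

The last lemma is deterministic. For a set $G$ of blocks define the unit vectors
\[
y_\mu:=\bigl(|G|(1-p)\bigr)^{-1/2}\bigl(\xi^\mu_{(a,k)}-p\bigr)_{a\in G,\,k\leq c}.
\]
Their scalar products are
\begin{equation}\label{eq:overlap}
\langle y_\mu,y_{\mu'}\rangle=\frac1{|G|(1-p)}\sum_{a\in G}\bigl(\mathbf 1\{K_a^\mu=K_a^{\mu'}\}-p\bigr).
\end{equation}

\begin{lemma}\label{lem:decode}
Let $j\geq1$ and suppose that $|\langle y_\mu,y_{\mu'}\rangle|^j\leq1/(5M^3)$ for all $\mu\neq\mu'$. Given $J(U)$ for all sets $U$ of at most $2j+1$ neurons in blocks of $G$, one can find the restrictions of the messages to $G$ in time polynomial in $N^j$ and $M$.
\end{lemma}

\begin{proof}
Let $\Phi$ be the matrix with columns $y_\mu^{\otimes j}$. Then $\Phi^\top\Phi=\mathrm{Id}+E$ with operator norm $\|E\|\leq1/(5M^2)$. For a neuron $v$ in a block of $G$ let $\Delta_v:=\operatorname{diag}(\xi_v^1,\dots,\xi_v^M)$ and $P_v:=\Phi\Delta_v\Phi^\top$. Up to a known factor, the entries of $P_v$ are the sums $\sum_\mu\xi_v^\mu\prod_{i=1}^{2j}(\xi^\mu_{u_i}-p)$, which are linear combinations of the given counts. For $1\leq w\leq M$,
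\[
\tr(P_{v_1}\cdots P_{v_w})=\tr\bigl(\Delta_{v_1}(\mathrm{Id}+E)\cdots\Delta_{v_w}(\mathrm{Id}+E)\bigr).
\]
This differs from $\tr(\Delta_{v_1}\cdots\Delta_{v_w})=J(\{v_1,\dots,v_w\})$ by at most $M((1+\|E\|)^M-1)<1/2$. By rounding, we can evaluate $J$ on any set of at most $M$ neurons in blocks of $G$.

Now process the blocks of $G$ one after another, and keep track of the classes of messages that agree on the blocks seen so far. For each class we store its letters and a set $U$ such that the class equals $A_U$. Initially there is one class, with $U=\emptyset$. At block $a$ evaluate $J(U\cup\{(a,k)\})$ for all $k$. If only one value is nonzero, record that letter and keep $U$. Otherwise split the class accordingly, adding the respective neuron $(a,k)$ to $U$. The set $U$ grows only when its class shrinks, so $|U|\leq M-1$ at all times. The final classes, counted with their sizes, are the required restrictions.
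\end{proof}

We can now prove the results of Section~3.

\begin{proof}[Proof of Theorem~\ref{thm:partial}]
(a) Assume \eqref{eq:load}. By Hoeffding's inequality and $\log M\leq l^{o(1)}$, w.h.p.\ the sum in \eqref{eq:overlap}, taken over all $l$ blocks, has modulus at most $l^{3/4}$ for all $\mu\neq\mu'$.

If $n$ is fixed, take $G$ from Lemma~\ref{lem:triples}. W.h.p.\ it omits at most $l^{1-2\eta}$ blocks, and then $\langle y_\mu,y_{\mu'}\rangle=O(l^{-2\eta})$. Since $M\leq l^{o(1)}$, Lemma~\ref{lem:decode} applies with $j=1$.

If $n\to\infty$, let $G$ consist of all blocks. Let $U$ be transversal with $1\leq|U|\leq\epsilon n$, and put $d=n-|U|\geq(1-\epsilon)n$. Then $J(U)\sim\Bin(M,c^{d-n})$ and, uniformly in $d$,
\[
\E J(U)\leq(1-3\epsilon)\,nc^d\log l,\qquad m_d\geq\bigl((1-\epsilon)^2-o(1)\bigr)nc^d\log l .
\]
Since $(1-\epsilon)^3>1-3\epsilon$ and $c^d\to\infty$, \eqref{eq:chernoff} gives $\P(J(U)>m_d)=o(N^{-n})$. So w.h.p.\ Lemma~\ref{lem:count} provides all $J(U)$ with $|U|\leq\epsilon n$. Take $j=\lfloor\epsilon n/3\rfloor$. As $\log M=o(n\log l)$ by \eqref{eq:load}, we have
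\[
|\langle y_\mu,y_{\mu'}\rangle|^j\leq(2l^{-1/4})^j\leq1/(5M^3),
\]
and Lemma~\ref{lem:decode} returns the complete messages in polynomial time.

(b) Here $gpM\geq(1+\epsilon)r\log l$, and in particular $pM\geq\log l$. We distinguish whether or not $|A_v|\leq(1-\epsilon/4)pM$. The Chernoff bound and \eqref{eq:unsat} then show that
\[
\P(v\text{ is not saturated})\leq l^{-\epsilon^2/32}+(cl^{-\epsilon/2})^r .
\]
Let $S$ be the set of blocks all of whose neurons are saturated. It is a function of $W$, and w.h.p.\ it omits only $o(l/c)$ blocks.

The joint law of the messages and the weights is invariant under relabelling the letters within blocks. A relabelling within the blocks of $S$ does not change $W$. Hence the conditional law of the messages given $W$ is unchanged if we apply independent uniform relabellings in these blocks. It follows that, given $W$, the number of blocks of $S$ in which $\hat\xi$ agrees with $\xi^\mu$ has law $\Bin(|S|,p)$. For fixed $\beta>0$ it deviates from its mean by more than $\beta l/c$ with probability at most $\exp(-l^{1-o(1)})$. A union bound over $\mu$ gives \eqref{eq:guess}.
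\end{proof}

For the remaining negative statements we have to find exceptional blocks.

\begin{lemma}\label{lem:sat}
Let $c,n$ be fixed, $j\in\{1,2\}$, $j<c$ and $M\geq(1+\epsilon)M_j$. There is $\delta>0$ such that, with probability at least $1-l^{-\delta}$, there are at least $l^\delta$ blocks $a\leq l/2$ in which the neurons $(a,k)$, $k\leq j$, are saturated and inactive in $\xi^1$.
\end{lemma}

\begin{proof}
Since $j<c$, we have $\rho_j>p$. Storing more messages preserves saturation. We may therefore decrease $\epsilon$ and assume that $\rho_0:=\rho_j/(1+\epsilon)>p$ and $M=\lceil\beta\log l\rceil$, where $\beta:=r/(g\rho_0)$. The convex function $\rho\mapsto rD(j\rho\|jp)-g\rho$ is negative at $p$ and nonpositive at $\rho_j$, hence negative at $\rho_0$. So we can fix $\rho\in(\rho_0,\rho_j)$ with
\[
\beta D(j\rho\|jp)<1\qquad\text{and}\qquad\beta g\rho>r .
\]
Let $E_a$ be the event that $K_a^1>j$ and $|A_{(a,k)}|=\lceil\rho M\rceil$ for all $k\leq j$. These events are independent, and Stirling's formula gives $\P(E_a)=l^{-\beta D(j\rho\|jp)+o(1)}$. The number of $a\leq l/2$ for which $E_a$ occurs is thus binomial, and its mean exceeds a positive power of $l$. Given $E_a$, by \eqref{eq:unsat}, one of the $j$ neurons is unsaturated with probability $O(l^{r-\beta g\rho})$. The claim follows from Chebyshev's inequality for the number of blocks with $E_a$, and Markov's inequality for the number of those among them in which one of the $j$ neurons is unsaturated.
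\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
(a) Let $M\leq(1-3\epsilon)M_2$, which implies \eqref{eq:load}. For $n\to\infty$ we have already recovered all blocks. For fixed $n$ we must show that w.h.p.\ no block has two heavy neurons. A heavy set has more than $m^*:=(1-\epsilon)\rho_2M_2$ elements, and the sets within one block are disjoint. There is thus nothing to prove if $2m^*\geq M$, which includes the case $c=2$.

So let $c\geq3$ and $\rho:=m^*/M\in(\rho_2,1/2)$. Then $p<\rho_2<1/2$, so equality holds in the definition of $\rho_2$, that is, $M_2D(2\rho_2\|2p)=\log l$. Moreover, $\rho_2\leq2p$. This is trivial for $c\leq4$, and for $c\geq5$ it follows from \eqref{eq:rho} and $g\leq\log(5/4)<1/4$. By convexity,
\begin{align*}
MD(2\rho\|2p)&\geq D(2\rho_2\|2p)\,\frac{m^*-pM}{\rho_2-p}\\
&\geq\Bigl(1+\epsilon\,\frac{3p-\rho_2}{\rho_2-p}\Bigr)\log l\geq(1+\epsilon)\log l .
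\end{align*}
The union of the sets of two neurons in one block has size $\Bin(M,2p)$. By the Chernoff bound, both are heavy with probability at most $e^{-MD(2\rho\|2p)}\leq l^{-1-\epsilon}$. There are fewer than $lc^2$ such pairs, which proves (a).

(b) Let $S$ be the set of blocks $a\leq l/2$ in which $(a,1)$ and $(a,2)$ are saturated. We claim that $|S|\to\infty$ in probability. By passing to subsequences we may assume that $c^n\to\infty$ or that $c$ and $n$ are fixed. If $c^n\to\infty$ or $c=2$, then $M_2\sim M_*$, and the claim is contained in the proof of Theorem~\ref{thm:partial}(b). Otherwise it follows from Lemma~\ref{lem:sat} with $j=2$.

With probability at least $1-M^2c^{-l/2}$, the messages are pairwise different on the blocks $a>l/2$. On this event, exchange the letters $1$ and $2$ in an arbitrary subset of the blocks of $S$. This produces $2^{|S|}$ equally likely families of messages with the same weights. They differ even as unordered families, because the unchanged second halves identify the messages and a saturated neuron is used by at least one message. An estimator is correct for at most one of them. Its success probability is therefore at most $o(1)+\E\,2^{-|S|}=o(1)$.
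\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:dyn}]
Reconstruction is given by Theorem~\ref{thm:exact}(a). Apply Lemma~\ref{lem:sat} with $j=1$ to each of the $M=O(\log l)$ messages in place of $\xi^1$. W.h.p., for every $\mu$ there is a saturated neuron $v$ with $\xi_v^\mu=0$. Its field is $S_v(\xi^\mu)=\binom{l-1}{n-1}$, the same as that of the active neurons of $\xi^\mu$. No threshold keeps these on and $v$ off.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:noise}]
Write $1-\widetilde W_U=b_U(1-W_U)$, with Bernoulli variables $b_U$ of mean $l^{-\tau}$ that are independent of each other and of the messages.

Let $\alpha<1$ and choose $\epsilon\in(0,1/3)$ with $\alpha(r-\tau)<(1-\epsilon)((1-\epsilon)r-\tau)$. We run the algorithm for fixed $n$ with
\[
\Lambda:=l^{1-\epsilon-\tau/r},\qquad m:=\lfloor r\log\Lambda/g\rfloor,
\]
and with $l^\tau(1-\widetilde W_U)$ in place of $1-W_U$. We still have $pM\leq(1-\epsilon)m$, and now $m/\log l\to\infty$. By \eqref{eq:chernoff}, the bound \eqref{eq:heavy} holds and w.h.p.\ no neuron is heavy. The means of both statistics $\overline H$ are as before, so only their variances need attention.

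In Lemma~\ref{lem:count}, with $d=r$, the variables $b_U$ add at most $l^\tau(cL)^{-r}\E H$ to the variance. For $w\leq m+1$ the relative variance thus grows by at most $2l^\tau(\Lambda/L)^r=l^{-\epsilon r+o(1)}=o(q^2)$, which is harmless.

In Lemma~\ref{lem:paths}, the bounds \eqref{eq:large} and \eqref{eq:small} hold with the new $\Lambda$. Consider two paths whose picks coincide exactly on $I$. Each synapse they share multiplies the expectation of their product by $l^\tau$. If the paths are different, fix a step that they do not share. Assign to each shared step $i$ before it the variables of that step other than $Y_{i-1}$, and to each shared step $i$ after it the variables other than $Y_i$. These are disjoint subsets of $I$ of size $r$. So at most $|I|/r$ synapses are shared, while identical paths share $t=(|I|+1)/r$. Since $\Lambda l^{\tau/r}=l^{1-\epsilon}$, all terms of the variance obey the same bounds as before, except that for identical paths $l^{-2}$ becomes $l^{-1}$. Hence again $\Var\overline H=o(l^{-4\eta})$. Lemmas~\ref{lem:triples} and~\ref{lem:decode} make no further use of the weights, and they apply with $G$ the set of all blocks.

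For $\alpha>1$, define saturation by means of $\widetilde W$. The right-hand side of \eqref{eq:unsat} gains a factor $l^{-\tau}$, so the probability that a neuron is unsaturated is again at most a negative power of $l$. The relabelling argument for Theorem~\ref{thm:partial}(b) applies unchanged.
\end{proof}

\begin{rem}
Let $n$ be fixed, $c\to\infty$ and $M\sim\alpha M_*$. For two typical neurons, the expected number of $r$-sets that form a missing synapse with both is $l^{r(1-2\alpha)+o(1)}$. Counting common zeros, as in \cite{CSTZ22}, therefore gives nothing beyond $\alpha=1/2$. This is why we use long paths.

The missing synapses can also be viewed as clauses of width $n$ with $M$ planted solutions. Their expected number is $l^{1+r(1-\alpha)+o(1)}$. For some planted formulas, statistical algorithms need about $l^{n/2}$ clauses \cite{FPV18}. No such barrier occurs here, because $\lambda\neq0$: two neurons in a missing synapse share slightly fewer messages than usual.
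\end{rem}

\begin{rem}
The effect just described is of size $c^{-O(1)}$ for fixed $n$, and the sampling errors are negative powers of $l$. The proof thus depends on the small blocks introduced in \cite{LV26}. It does not cover the original GB scaling with few large blocks, or the Willshaw model with $\log N$ active neurons. Whether these memories can be read out in polynomial time up to their capacity is not answered here.
\end{rem}

\end{document}
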